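# When Can a Scoring Rule Deter Performative Manipulation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan (2022) showed that smooth, symmetric, strictly proper scoring rules are not incentive-compatible under two models of performative binary prediction, however heavily an audit is fined. We study arbitrary rules, general nonlinear models, and any finite number of outcomes. We first extend the impossibility to all rules: only constant rules are incentive-compatible under two different models of Chan's kind. We then give a necessary and sufficient geometric condition for a known model and audit to admit a rule that makes honesty optimal with a quadratic margin. With two outcomes, every regular identifiable model admits an explicit such rule with no audit. With three or more outcomes, an open and dense set of models in the $C^1$ topology admits no audit-free incentive-compatible rule at all.

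## 1 Introduction

A published forecast can change the event that it describes. An expert who is paid for accuracy may then profit from steering the event. A user who wants the probabilities as they stood before the forecast needs a payment scheme that removes this incentive.

Chan (2022) models the problem as a game. The expert knows a probability $p$ and forecasts $q$. The outcome is drawn with probability $\phi(q,p)$, and the expert receives a score and risks a fine from an audit. For two choices of $\phi$, called drift and reversion, Chan proves that no twice-differentiable, symmetric, strictly proper rule makes honesty locally optimal at any interior $p\ne 1/2$. A constant rule does make honesty optimal, but all of its incentives come from an auditor who implicitly knows $p$.

Oesterheld et al. (2023) show that proper rules can be approximately accurate for two outcomes, though not for three. Exact solutions use further resources, such as several observations or a second forecaster (see Section 6). These results do not determine when one expert and one outcome suffice for exact honesty.

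We prove the following: **(1) a rule that is incentive-compatible under two different drift or reversion models is constant**; **(2) a known regular model admits a strongly incentive-compatible rule if and only if it has no "trap"**; **(3) without audits, identifiable binary models never have traps, whereas models with more outcomes generically do**. The main result is (2), which is Theorem 3.

## 2 Formal Model

There are $n\ge2$ outcomes. Let $\Delta\subset\mathbb R^n$ be the probability simplex, with vertices $e_i$ and centre $u$, and let $V=\{v:\sum_i v_i=0\}$. True distributions $p$ and forecasts $q$ range over a compact convex set $K\subseteq\Delta$ with nonempty interior. Interiors and derivatives are taken in the affine hull of $\Delta$, and $|\cdot|$ is the Euclidean norm. In statements specific to $n=2$, the outcomes are $0$ and $1$, and we identify a distribution with the probability of $1$.

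### 2.1 Models of Performativity

Call a function on $K\times K$ *smooth in $p$* if it and its first two derivatives in $p$ are jointly continuous. A *model* is a map $\phi:K\times K\to\Delta$ that is smooth in $p$. After the forecast $q$, the outcome has distribution $\phi(q,p)$. Write
$$d(q,p)=\phi(q,p)-\phi(q,q),\qquad J(q)=D_p\phi(q,q):V\to V.$$
A model is *regular* if every $J(q)$ is invertible, and *identifiable* if $d(q,p)\neq0$ whenever $p\ne q$. For $k=1,2$, let $\|\phi\|_k=\sup_{q,p}\sum_{j\le k}|D_p^j\phi(q,p)|$.

Chan's two models are
$$\phi_1(q,p)=\alpha q+(1-\alpha)p,\qquad \phi_2(q,p)=\tfrac12+4q(1-q)\left(p-\tfrac12\right).$$
The first is *drift*, with $\alpha\in[0,1]$. It makes sense for every $n$ and is regular for $\alpha<1$. The second is *reversion*, with $n=2$. It is regular when $K\subset(0,1)$.

### 2.2 Auditing

An *audit* is an expected fine $C(q,p)\ge0$ with $C(p,p)=0$. It is *soft* if $C(q,p)=o(|q-p|)$ as $|q-p|\to0$, uniformly on compact subsets of the interior of $K$. Chan's audits $cD_F(q,p)$, where $D_F$ is a Bregman divergence, are soft because $D_F(q,p)\le|\nabla F(q)-\nabla F(p)|\,|q-p|$. "No audit" means $C=0$.

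### 2.3 Expected Reward

A *scoring rule* is any function $f:K\to\mathbb R^n$, which pays $f_i(q)$ on outcome $i$. It is *constant* if the payment depends on neither $q$ nor $i$. A binary rule is *symmetric* if $f_1(q)=f_0(1-q)$. The expert maximizes
$$r(q,p)=f(q)\cdot\phi(q,p)-C(q,p).$$

**Definition 1.** A rule is *incentive-compatible* (IC) if $r(p,p)>r(q,p)$ for all $q\ne p$. It is *weakly IC* if $r(p,p)\ge r(q,p)$ for all $q,p$. It is *strongly IC* if there is $\gamma>0$ with $r(p,p)-r(q,p)\ge\gamma|p-q|^2$ for all $q,p$.

Proper and strictly proper rules are the weakly IC and IC rules for $\phi(q,p)=p$ and $C=0$.

Let $U(p)=r(p,p)$, and let $b(q)$ be the orthogonal projection of $f(q)$ onto $V$. In binary notation, $b=f_1-f_0$. Then
$$r(p,p)-r(q,p)=U(p)-U(q)-b(q)\cdot d(q,p)+C(q,p).\tag{1}$$
For a regular model, put $L(q,p)=J(q)^{-1}d(q,p)$. Each $U\in C^2(K)$ *generates* the continuous rule
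$$f_i(q)=U(q)+\nabla U(q)\cdot J(q)^{-1}\big(e_i-\phi(q,q)\big).\tag{2}$$
For this rule, the right side of (1) is $U(p)-U(q)-\nabla U(q)\cdot L(q,p)+C(q,p)$.

## 3 Only Constant Rules are Incentive-compatible under Two Models

This section uses only interior forecasts, so it also covers rules that are infinite on the boundary. We first remove the differentiability assumption from Chan's pointwise results. For drift, we also remove symmetry and the restriction to two outcomes.

**Proposition 1.** *Let the audit be soft and let $f$ be strictly proper.*

*(a) Under drift with $\alpha>0$, at most one interior $p$ is a local maximizer of $r(\cdot,p)$, and it satisfies $b(p)=0$.*

*(b) Under reversion, if $f$ is symmetric, no $p\in(0,1)\setminus\{1/2\}$ is a local maximizer of $r(\cdot,p)$.*

*Proof.* In both cases we find a deviation with a first-order gain, which a soft audit cannot offset.

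(a) The function $G(q)=f(q)\cdot q$ is convex and has subgradient $b(q)$ at $q$. Suppose that $v=b(p)\neq0$. Put $g(t)=G(p+tv)$ and $s(t)=b(p+tv)\cdot v\in\partial g(t)$. The forecast $p+tv$ has expected score $g(t)-(1-\alpha)ts(t)$.

As $t\downarrow0$, both $s(t)$ and $(g(t)-g(0))/t$ tend to $g'_+(0)\ge s(0)=|v|^2$. The deviation therefore gains at least $\alpha|v|^2t-o(t)$. Finally, if $b$ vanished at two points, strict properness would make each of the two sure payments exceed the other.

(b) By reflection, assume $x=p-1/2>0$. Then $y=\phi_2(p,p)$ lies in $(1/2,p)$. Strict properness makes $b$ strictly increasing, and symmetry gives $b(1/2)=0$.

Take $q\in(y,p)$. As a function of the outcome probability, the expected score of $q$ minus that of $p$ is affine, decreasing, and nonnegative at $q$. It is thus nonnegative at $y$. Hence
$$r(q,p)-r(p,p)\ge b(q)\big(\phi_2(q,p)-y\big)-C(q,p)\ge4x^2b(y)(p-q)-o(p-q),$$
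which is positive for $q$ close to $p$. ∎

A proper rule that is weakly IC under drift or reversion must work under two models at once, one of which is drift with $\alpha=0$. The next theorem shows that any two of these models already conflict.

**Theorem 2.** *Let $\Omega$ be a connected open subset of the interior of $K$. Let $f$ be any rule that is weakly IC on $\Omega$ under both $\phi$ and $\phi'$, each with its own soft audit. Then $f$ is constant on $\Omega$ in each of the following cases.*

*(a) For all $p\in\Omega$, we have $\phi(p,p)=\phi'(p,p)$, and both $J(p)$ and $J(p)-J'(p)$ are invertible. This includes any two drift models with $\alpha<\alpha'$.*

*(b) $n=2$, $\Omega=(0,1)$, $\phi$ is reversion, and $\phi'$ is drift with any $\alpha\in[0,1]$.*

*Proof.* We compare the envelope formulas of the two models. Let $U$ and $\bar U$ be the honest rewards under $\phi$ and $\phi'$. By Lemma 8 in the appendix, $b$ is locally bounded and $U,\bar U$ are locally Lipschitz. Moreover, $\nabla U=J^\top b$ and $\nabla\bar U=J'^\top b$ wherever these gradients exist.

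It suffices to show that $b=0$ almost everywhere. Indeed, $U$ is then constant, hence differentiable everywhere. So $J^\top b=0$ everywhere, which gives $b=0$ and makes $f$ constant.

In case (a), $U=\bar U$. Hence $(J-J')^\top b=0$ almost everywhere, and so $b=0$ almost everywhere.

In case (b), put $x=p-1/2$ and $W=\bar U-U=4x^3b$. Almost everywhere,
$$\frac{dW}{dx}=(4x^2-\alpha)b=\Big(\frac1x-\frac{\alpha}{4x^3}\Big)W.$$
Thus $Wx^{-1}e^{-\alpha/(8x^2)}$ equals a constant $k_\pm$ on each side of $0$. It follows that $b=k_\pm e^{\alpha/(8x^2)}/(4x^2)$. Since $b$ is bounded near $x=0$, both constants vanish. ∎

Chan's constant rules are therefore the only solution for a user who is unsure which of these models applies. We now turn to a user who knows the model.

## 4 Traps are the Only Obstruction to Strong Incentive-compatibility

Suppose that the truth lies in a set $T$. An expert can vouch for the forecast $q$ by accepting a bet that is fair when $p=q$ and, counting the audit, unfavourable for every other $p\in T$.

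**Definition 2.** A point $q\in T$ is *certifiable in $T$* if there are $\xi\in V$ and $\gamma>0$ such that
$$C(q,p)-\xi\cdot d(q,p)\ge\gamma|p-q|^2\quad\text{for all }p\in T.$$
A *trap* is a nonempty closed set $T\subseteq K$ with no certifiable point.

For the case without audits, we also define
$$\rho(\phi)=\inf_{T}\ \max_{q\in T}\ \operatorname{dist}\Big(0,\ \operatorname{conv}\Big\{\frac{d(q,p)}{|p-q|^2}:p\in T\setminus\{q\}\Big\}\Big),$$
where $T$ ranges over the finite subsets of $K$ with at least two points.

**Theorem 3.** *Let $\phi$ be regular and let the audit $C$ be smooth in $p$. The following are equivalent.*

*(a) There is no trap.*

*(b) Some continuous rule is strongly IC.*

*(c) Some bounded rule is strongly IC.*

*If $C=0$, they are also equivalent to each of the following.*

*(d) $\rho(\phi)>0$.*

*(e) Every regular model sufficiently close to $\phi$ in $\|\cdot\|_2$ admits an IC rule, with no requirement of boundedness, continuity or margin.*

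*Proof.* The main step is (a) ⇒ (b), which assembles the individual bets into one rule by an induction over closed sets. The implication (b) ⇒ (c) holds because $K$ is compact.

**(c) ⇒ (a).** By (1),
$$U(q)-U(p)\le|b(q)|\,|d(q,p)|+C(q,p).$$
The right side tends to $0$ uniformly as $|p-q|\to0$. Exchanging $p$ and $q$ shows that $U$ is continuous. Given a nonempty closed $T$, let $q$ maximize $U$ on $T$. By (1), $\xi=b(q)$ certifies $q$.

**(a) ⇒ (b).** For $U\in C^2(K)$ and $m\ge0$, set
$$H_{U,m}(q,p)=U(p)-U(q)-\nabla U(q)\cdot L(q,p)+mC(q,p).$$
To treat small and large misreports together, consider the compact sets
$$X=\{(q,p,v)\in K\times K\times V:\ |v|=1,\ p-q=|p-q|v\},\qquad X_T=\{(q,p,v)\in X:\ q,p\in T\},$$
where $T$ is closed. By Lemma 9 in the appendix, $H_{U,m}/|p-q|^2$ has a unique continuous extension $Q_{U,m}$ to $X$. This extension is linear in $(U,m)$.

Call a closed set $T$ *solvable* if $Q_{U,m}>0$ on $X_T$ for some $(U,m)$. It suffices to show that $K$ is solvable. In that case, put $t=1/\max(m,1)$. Then
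$$H_{tU,1}\ge tH_{U,m}\ge t\big(\min_XQ_{U,m}\big)|p-q|^2,$$
so the rule generated by $tU$ is strongly IC.

*Step 1: a minimal unsolvable set.* Suppose that $K$ is unsolvable. Let $(T_i)$ be a chain of unsolvable closed sets. For any $(U,m)$, the sets $\{Q_{U,m}\le0\}\cap X_{T_i}$ are nested, compact and nonempty, so they have a common point. Thus $\bigcap_iT_i$ is unsolvable.

By Zorn's lemma, there is a minimal unsolvable closed set $T$. It is nonempty, since the empty set is solvable. By (a), some $z\in T$ is certified by a pair $\xi,\gamma$.

*Step 2: a rule that works near $z$.* Define $h\in C^2(K)$ by
$$h(p)=\xi\cdot d(z,p)-C(z,p)+\tfrac\gamma2|p-z|^2.$$
Then $h(z)=0$, and $h(p)\le-\frac\gamma2|p-z|^2$ on $T$. Since $D_pC(z,z)=0$ by Lemma 9, we have $\nabla h(z)=J(z)^\top\xi$. Consequently
$$H_{h,1}(z,p)=\tfrac\gamma2|p-z|^2\quad\text{for all }p\in K.$$
By formula (5) of Lemma 9, $Q_{h,1}=\gamma/2$ at every point of $X$ with $q=z$. By compactness, there is $\delta>0$ such that $Q_{h,1}(q,p,v)>0$ whenever $|q-z|<\delta$. With $\eta=\gamma\delta^2/2$, we obtain
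$$q\in T\ \text{ and }\ h(q)>-\eta\quad\Longrightarrow\quad Q_{h,1}(q,p,v)>0.\tag{3}$$

*Step 3: making it harmless on the rest of $T$.* Let $\chi(s)=\max(s+\eta,0)^3$, which is convex, nondecreasing and $C^2$. Put $W=\chi\circ h$ and $\mu=\max_K\chi'(h)$. Convexity of $\chi$ and $C\ge0$ give $H_{W,\mu}(q,p)\ge\chi'(h(q))H_{h,1}(q,p)$. By continuity,
$$Q_{W,\mu}(q,p,v)\ge\chi'(h(q))\,Q_{h,1}(q,p,v)\quad\text{on }X.\tag{4}$$

Let $T'=\{p\in T:h(p)\le-\eta\}$, and take $(q,p,v)\in X_T$.

- If $q\notin T'$, then $Q_{W,\mu}>0$ by (3) and (4).
- If $q\in T'$ and $p\notin T'$, then $W(q)=0$ and $\nabla W(q)=0$. Hence $H_{W,\mu}(q,p)\ge W(p)>0$, and $Q_{W,\mu}>0$.
- If $q,p\in T'$, then $\chi'(h(q))=0$, and $Q_{W,\mu}\ge0$ by (4).

So $Q_{W,\mu}$ is nonnegative on $X_T$ and positive on $X_T\setminus X_{T'}$.

*Step 4: combining rules.* The closed set $T'$ omits $z$. By minimality, it is solvable by some $(U_0,m_0)$. The compact set $Z=X_T\cap\{Q_{U_0,m_0}\le0\}$ is disjoint from $X_{T'}$, so $Q_{W,\mu}$ is bounded below by a positive constant on $Z$.

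For large $M$, the function $Q_{U_0,m_0}+MQ_{W,\mu}$ is therefore positive on $Z$. It is also positive on $X_T\setminus Z$, where its first term is positive and its second is nonnegative. Thus $(U_0+MW,\,m_0+M\mu)$ solves $T$, a contradiction.

For the rest of the proof, let $C=0$.

**(c) ⇒ (d).** Let the rule have margin $\gamma$ and satisfy $|b|\le B$. For a finite $T$, let $q$ maximize $U$ on $T$. By (1), $-b(q)\cdot y\ge\gamma$ for every $y$ in the convex hull associated with $q$ in the definition of $\rho$. Hence $\rho(\phi)\ge\gamma/B$.

**(d) ⇒ (a).** Let $T$ be a trap and let $\varepsilon>0$. For each $q\in T$ and each unit $\xi\in V$, some $p\in T$ satisfies
$$-\xi\cdot d(q,p)<\varepsilon|p-q|^2.$$
This forces $p\neq q$, and for fixed $p$ it is an open condition on $(q,\xi)$. By compactness, $p$ can always be chosen from one finite set $T_0\subseteq T$. Taking $q\in T_0$ shows that $T_0$ has at least two points.

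Fix $q\in T_0$, and let $y$ be the point nearest to $0$ in the convex hull associated with $q$ and $T_0$. If $|y|\ge\varepsilon$, then $\xi=-y/|y|$ violates the displayed inequality for every $p\in T_0$. So $|y|<\varepsilon$ for each $q\in T_0$. Since $\varepsilon$ was arbitrary, $\rho(\phi)=0$.

**(a) ⇒ (e).** We found $U$ with $Q_{U,0}>0$ on $X$. By (5), $Q_{U,0}$ depends on the model only through $J(q)^{-1}D_p^2\phi$, and it does so continuously in the supremum norm. It therefore stays positive for nearby models.

**(e) ⇒ (d).** Suppose that $\rho(\phi)=0$. Fix $t\in(0,1)$ and $0<\varepsilon\le t/(2n)$. The model $\phi^t=(1-t)\phi+tu$ also has $\rho=0$. So there is a finite $T$ such that, for each $q\in T$, the associated convex hull contains a point $y(q)$ with $|y(q)|\le\varepsilon$.

Extend $y$ to a continuous map $K\to V$ with $|y|\le\varepsilon$, and set
$$\phi'(q,p)=\phi^t(q,p)-|p-q|^2y(q).$$
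Since $|p-q|^2\le2$, this map takes values in $\Delta$. It is regular because $J'=(1-t)J$, and $\|\phi'-\phi\|_2=O(t)$. By construction, $0$ lies in the convex hull of $\{d'(q,p)/|p-q|^2:p\in T\setminus\{q\}\}$ for each $q\in T$.

Suppose that some rule is IC under $\phi'$, and let $q$ maximize its $U$ on the finite set $T$. Then (1) gives $b(q)\cdot d'(q,p)<0$ for all $p\in T\setminus\{q\}$, a contradiction. Letting $t\to0$ shows that (e) fails. ∎

Replacing $C$ by $cC$ with $c>0$ does not change the traps. Existence of a strongly IC rule therefore never depends on the size of the fine. If $C\ge\gamma|p-q|^2$, then $\xi=0$ certifies every point, which corresponds to Chan's constant rule.

The criterion can be checked for natural nonlinear models.

**Proposition 4.** *For any $n$, a regular model admits a strongly IC rule with no audit in each of the following cases.*

*(a) $|\phi(q,p)-\phi_1(q,p)|\le\frac{1-\alpha}{2}|p-q|^2$ for some drift model $\phi_1$ with $\alpha<1$.*

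*(b) $\phi(q,p)$ is proportional to $A(q)\Psi(p)$, where each $A(q)$ is an invertible matrix with nonnegative entries and $\Psi:K\to\Delta$ is bi-Lipschitz.*

*Proof.* (a) In a finite $T$, let $q$ be farthest from $u$. Then $(q-u)\cdot(q-p)\ge|p-q|^2/2$ on $T$, and $0<|q-u|\le R=\sqrt{1-1/n}$. So $\rho(\phi_1)\ge(1-\alpha)/(2R)>(1-\alpha)/2$. Passing to $\phi$ moves each vector $d(q,p)/|p-q|^2$ by at most $(1-\alpha)/2$. Hence $\rho(\phi)>0$.

(b) In a nonempty closed $T$, let $q$ maximize $|\Psi|$, and put $w=\Psi(q)-|\Psi(q)|^2\mathbf 1$. Then $w\cdot\Psi(q)=0$, and $w\cdot\Psi(p)\le-|\Psi(p)-\Psi(q)|^2/2$ on $T$. Let $\xi$ be the projection of $A(q)^{-\top}w$ onto $V$. We have
$$\xi\cdot d(q,p)=\frac{w\cdot\Psi(p)}{\mathbf 1\cdot A(q)\Psi(p)}.$$
The denominator is positive and bounded, so $\xi$ certifies $q$. ∎

When $K$ lies in the interior of $\Delta$, case (b) includes drift in log-odds, $\phi(q,p)_i\propto q_i^\alpha p_i^{1-\alpha}$ with $\alpha<1$.

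## 5 Audits are Dispensable for Two Outcomes but not for Three

### 5.1 Two Outcomes

In the binary case we can write the rule down.

**Theorem 5.** *Let $n=2$ and let $\phi$ be regular and identifiable. There is $\kappa\ge0$ such that*
$$\frac1{1+\kappa|p-q|}\le\frac{L(q,p)}{p-q}\le1+\kappa|p-q|\qquad(p\ne q).$$
*For any such $\kappa$ and any $\lambda>2\kappa$, the rule*
$$f_x(q)=\cosh\big(\lambda(q-\tfrac12)\big)+\lambda\sinh\big(\lambda(q-\tfrac12)\big)\,\frac{x-\phi(q,q)}{J(q)},\qquad x\in\{0,1\},$$
*is strongly IC with no audit.*

*Proof.* The ratio $\ell=L/(p-q)$ extends continuously to $K\times K$, with value $1$ on the diagonal. By identifiability it never vanishes, so $\ell\ge m$ for some $m\in(0,1]$. Taylor's theorem gives $|\ell-1|\le M|p-q|$ for some $M$. Then $\kappa=M/m$ works.

Put $s=p-q$ and
$$\gamma=\frac{\lambda(\lambda/2-\kappa)}{(1+\kappa)(1+\lambda/2)}>0.$$
We claim that $e^{\lambda s}-1-\lambda L\ge\gamma s^2$. For $s\ge0$, this follows from $e^{\lambda s}\ge1+\lambda s+\lambda^2s^2/2$ and $L\le s+\kappa s^2$. For $s=-t<0$, the inequality $e^{-y}\ge(1-y/2)/(1+y/2)$, valid for $y\ge0$, gives
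$$e^{-\lambda t}-1-\lambda L\ge\frac{\lambda t}{1+\kappa t}-\frac{\lambda t}{1+\lambda t/2}\ge\gamma t^2.$$
The same argument applied to $(-s,-L)$ gives $e^{-\lambda s}-1+\lambda L\ge\gamma s^2$.

The stated rule is generated by $U(p)=\cosh(\lambda(p-1/2))$. Therefore
$$r(p,p)-r(q,p)=\tfrac12e^{\lambda(q-1/2)}\big(e^{\lambda s}-1-\lambda L\big)+\tfrac12e^{-\lambda(q-1/2)}\big(e^{-\lambda s}-1+\lambda L\big)\ge\gamma s^2.\qquad∎$$

For drift with $\alpha<1$, and for reversion on $(0,1)$, we have $L=p-q$. There the simpler choice $U(p)=(p-1/2)^2$ in (2) makes a misreport cost exactly $(p-q)^2$.

The rule in Theorem 5 uses only $\phi(q,q)$, $J(q)$ and a bound on $\kappa$. Together with Theorem 2, this turns Chan's drift result into an equivalence.

**Corollary 6.** *Let $\Phi$ be a finite family of regular identifiable binary models that agree on the diagonal $q=p$. The following are equivalent.*

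*(i) Some rule that is constant on no open interval is weakly IC under every model in $\Phi$, with soft audits.*

*(ii) Some rule is strongly IC under every model in $\Phi$, with no audit.*

*(iii) All models in $\Phi$ have the same $J$.*

*In particular, a regular identifiable binary model with $\phi(p,p)=p$ and a soft audit admits a strictly proper IC rule if and only if $J\equiv1$.*

*Proof.* If (iii) fails, two of the functions $J$ differ throughout an open interval, and Theorem 2(a) contradicts (i). If (iii) holds, Theorem 5 with a large common $\lambda$ gives (ii). A rule as in (ii) is constant on no open interval, which gives (i). For the last claim, take $\Phi$ to consist of $\phi$ and the non-performative model, and note that adding an audit preserves IC. ∎

If $\phi(p,p)=p$ and $\phi$ is $C^1$ in both arguments, then $J\equiv1$ says that $\partial_q\phi(p,p)=0$. In words, small misreports have no first-order effect on the world.

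### 5.2 Three or More Outcomes

With three outcomes, $K$ contains a circle. A small perturbation of the model then turns a polygon on this circle into a trap. The resulting obstruction rules out even approximate honesty, and it survives arbitrarily large fines for gross misreports.

**Theorem 7.** *Let $n\ge3$, let $\phi$ be regular, and let $\eta,\delta>0$. There are $\varepsilon>0$ and a regular model $\phi^*=\phi+\psi$, where $\psi$ is $C^\infty$ and has $C^1$ norm at most $\eta$ in $(q,p)$, with the following property.*

*Take any model $\phi'$ with $\sup|\phi'-\phi^*|\le\varepsilon$, any audit that vanishes when $|q-p|\le\delta$, and any rule. Then for some $p$, either no optimal forecast exists or some optimal forecast is more than $\varepsilon$ from $p$.*

*In particular, the regular models that admit no audit-free IC rule contain a set that is open and dense among regular models for $\|\cdot\|_1$.*

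*Proof.* We arrange that, after a forecast near a vertex of the polygon, the outcome distribution of that vertex is a mixture of those of its neighbours.

Fix $z$ in the interior of $K$. By the inverse function theorem applied to $\phi(z,\cdot)$, the point $\phi(z,z)$ is interior to $\Delta$. Choose a closed ball $B\subset K$, with centre $z$ and radius $2s$, such that all coordinates of $\phi$ are bounded away from $0$ on $B\times B$.

Since $\dim V\ge2$, we can fix a circle with centre $z$ and radius $s$. For $N>2n$, let $p_i$, $i\in\mathbb Z/N$, be equally spaced points on it. They are at least $4s/N$ apart. By Taylor's theorem along the circle,
$$w_{ij}=\phi(p_i,p_{i+j})+\phi(p_i,p_{i-j})-2\phi(p_i,p_i)=O(N^{-2})$$
uniformly in $i$ and $1\le j\le n$.

Let $\theta$ be a smooth function on $V\times V$, supported in the unit ball, with $\theta(0)=1$. Define
$$\psi(q,p)=\sum_{i}\sum_{j=1}^n\Big(\frac{e_j-u}{N^2}-w_{ij}\Big)\,\theta\Big(\frac Ns\,(q-p_i,\ p-p_{i+j})\Big).$$
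The summands have disjoint supports, which lie in $B\times B$ and avoid the diagonal. Each support contains no pair $(p_k,p_l)$ other than its centre.

We have $|\psi|=O(N^{-2})$ and $|D\psi|=O(N^{-1})$. Fix $N$ so large that $\phi^*$ takes values in $\Delta$, the $C^1$ norm of $\psi$ is at most $\eta$, and $(2\pi n+1)s/N\le\delta$. The model $\phi^*$ is regular, because $\psi$ vanishes near the diagonal. Since $N>2n$, no pair $(p_i,p_{i-j})$ is a centre, and so
$$\tfrac12\big(\phi^*(p_i,p_{i+j})+\phi^*(p_i,p_{i-j})\big)-\phi^*(p_i,p_i)=\frac{e_j-u}{2N^2},\qquad j=1,\dots,n.$$

These $n$ vectors are the vertices of a simplex in $V$ with $0$ in its interior, and this persists under small perturbations. Hence there is $\varepsilon\in(0,s/N)$ such that
$$\phi'(q,p_i)\in\operatorname{conv}\{\phi'(q,p_{i\pm j}):1\le j\le n\}\tag{$*$}$$
whenever $\sup|\phi'-\phi^*|\le\varepsilon$ and $|q-p_i|\le\varepsilon$.

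Suppose that, under some rule, each $p_i$ has an optimal forecast and all its optimal forecasts lie within $\varepsilon$ of it. Let $M_i$ be its optimal reward. Choose $i$ to maximize $M_i$, and let $q$ be optimal for $p_i$.

The audit vanishes at $(q,p_i)$ and at each $(q,p_{i\pm j})$. Moreover, $q$ is not optimal for $p_{i\pm j}$, because $|q-p_{i\pm j}|\ge3s/N>\varepsilon$. Therefore
$$f(q)\cdot\phi'(q,p_{i\pm j})<M_{i\pm j}\le M_i=f(q)\cdot\phi'(q,p_i)$$
for all $j$ and both signs. This contradicts $(*)$. ∎

**Is this a failure of identifiability?** No. Starting from $\phi(q,p)=p$ with $\eta<1$, every map $\phi^*(q,\cdot)$ is injective. Also, $\phi^*(\cdot,p)$ is an $\eta$-Lipschitz map whose unique fixed point is $p$.

**Can $\|\cdot\|_1$ be replaced by $\|\cdot\|_2$?** No. By Proposition 4 and Theorem 3(e), every model close enough in $\|\cdot\|_2$ to a drift model with $\alpha<1$ admits an audit-free IC rule.

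## 6 Related Work

The game, the audits, and the drift and reversion models are due to Chan (2022). Performative prediction was formalized by Perdomo et al. (2020).

The closest later work is Oesterheld et al. (2023). For proper rules and an unknown Lipschitz response, they show that optimal forecasts are typically not fixed points. They also show that exponential rules achieve any prescribed positive error for two outcomes, and that proper rules cannot do so for three. We take the use of exponential stakes in Theorem 5 from them. Our results range over all rules and concern exact honesty, and our three-outcome obstruction holds for a single known model.

Boeken et al. (2025) prove an impossibility result for broad classes of causal models. They obtain correct forecasts by using decision-theoretic structure or unbiased estimates of a divergence. Hudson (2025) uses competing forecasters. Lovén and Tarkoma (2026) fix a proper score and design an approval rule around it. For models that are affine in $p$, formula (2) is a familiar unbiased correction of a proper rule (Gneiting and Raftery, 2007), as in Chen et al. (2011) and Natarajan et al. (2013). We claim no novelty for that special case.

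In mechanism design, bets that separate types go back to Crémer and McLean (1988) and Riordan and Sappington (1988). Lopomo et al. (2019) stack such bets at increasing scales to extract surplus approximately from a continuum of types. Rahman (2011) characterizes weak implementability by duality for general type spaces. Weak implementability is automatic in our setting because of constant rules, so the difficulty here is strictness. Lemma 8 is an envelope argument in the manner of Milgrom and Segal (2002).

The form of Theorem 3 is inspired by complex analysis. Shcherbina (2020) proves that a compact set carries a smooth strictly plurisubharmonic function exactly when it has no 1-pseudoconcave subset; see also Slodkowski (2022). Composing with a convex cutoff, as in Step 3, is a standard device in that subject. Our proof does not use these theorems. Unlike their local condition, our incentive constraints also link distant points.

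## 7 Conclusion

We extended Chan's impossibility result from proper rules to all nonconstant rules that must serve two drift or reversion models. For a known regular model, we characterized when a strongly incentive-compatible rule exists. Identifiable binary models need no auditor, while models with more outcomes generically need one who can detect small misreports.

Three limitations remain. First, without audits, Theorem 3 identifies the $\|\cdot\|_2$-interior of the set of models that admit an IC rule, and it does not classify the boundary. Second, its proof gives no bound on the payments needed for a given margin, and the explicit binary rule has stakes exponential in $\kappa$. Third, the user must know something about the model. Corollary 6 shows that some first-order knowledge is unavoidable.

## A Appendix

### A.1 Omitted Proofs

**Lemma 8.** *Let $f$ be weakly IC on an open subset $\Omega$ of the interior of $K$, with a soft audit.*

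*(i) If $J$ is invertible on $\Omega$, then $b$ is locally bounded on $\Omega$.*

*(ii) If $b$ is locally bounded, then $U$ is locally Lipschitz. Moreover, $\nabla U=J^\top b$ wherever $U$ is differentiable, which is almost everywhere.*

*Proof.* (i) Fix $z\in\Omega$. Let $E$ consist of an orthonormal basis of $V$ and its negatives, and put $p_e=z+tJ(z)^{-1}e$ for $e\in E$. For small $t>0$, these points lie in a ball $B\subset\Omega$ about $z$ with $C\le1$ on $B\times B$, and
$$|d(z,p_e)/t-e|<1/(2\sqrt n).$$
Fix such a $t$. By continuity, the same bound holds for $d(q,p_e)$ when $q\in B$ is near $z$.

Given such a $q$, choose $e\in E$ with $b(q)\cdot e\ge|b(q)|/\sqrt n$. By (1),
$$\frac{t|b(q)|}{2\sqrt n}\le b(q)\cdot d(q,p_e)\le U(p_e)-U(q)+1.$$
Also $U(q)\ge r(z,q)\ge\min_if_i(z)-1$. Since $E$ is finite, $b$ is bounded near $z$.

(ii) By (1), we have locally
$$U(q)-U(p)\le|b(q)|\,|d(q,p)|+C(q,p)=O(|p-q|).$$
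Exchanging $p$ and $q$ shows that $U$ is locally Lipschitz. By Rademacher's theorem, it is differentiable almost everywhere.

Suppose that $U$ is differentiable at $q$. The function $p\mapsto U(p)-U(q)-b(q)\cdot d(q,p)$ vanishes at $q$ and is at least $-o(|p-q|)$. Its gradient at $q$, which is $\nabla U(q)-J(q)^\top b(q)$, must therefore vanish. ∎

**Lemma 9.** *Under the hypotheses of Theorem 3, $D_pC(q,q)=0$ for all $q\in K$. For $U\in C^2(K)$ and $m\ge0$, the function*
$$Q_{U,m}(q,p,v)=\int_0^1(1-s)\,D_p^2H_{U,m}\big(q,\,q+s(p-q)\big)[v,v]\,ds\tag{5}$$
*is continuous on $X$ and equals $H_{U,m}(q,p)/|p-q|^2$ when $p\ne q$. The points with $p\neq q$ are dense in $X$.*

*Proof.* For interior $q$, the function $C(q,\cdot)$ is minimized at $q$, so $D_pC(q,q)=0$. This extends to all of $K$ by continuity.

Since $L(q,q)=0$ and $D_pL(q,q)$ is the identity, $H_{U,m}(q,\cdot)$ and its gradient vanish at $q$. Taylor's formula along the segment from $q$ to $p$ now gives $H_{U,m}=|p-q|^2Q_{U,m}$. The integrand in (5) is jointly continuous, so $Q_{U,m}$ is continuous.

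Finally, $(q,q,v)$ is the limit of points $(q_k,q_k+t_kv,v)\in X$, where $q_k\to q$ through the interior of $K$ and $t_k\downarrow0$ sufficiently fast. ∎
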